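# Sharp Sobolev Thresholds for Regularization by Weight Decay without a Representation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with one hidden layer that is fitted to $L^2$-data with weight decay is known to converge together with its derivatives if the target is an integral mixture of the units. We determine what remains true for an arbitrary Sobolev target, for which the penalty in general blows up. In the absence of a boundary, e.g. for Gaussian inputs, the minimizers converge in $H^1$ for every target in $H^1$. This holds in every dimension and for general Lipschitz activation functions. For smooth activation functions it even holds for all local minimizers whose residual tends to zero. The order one cannot be raised: there are an entire kernel and an entire target for which the minimizers are unbounded in every $H^s$ with $s>1$.

On bounded convex domains, the minimizers converge in $H^s$ for every target in $H^s$ if $s<\frac12$. For the logistic perceptron on an interval this fails for every $s\ge\frac12$.

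**Key Words:** Neural networks, weight decay, oversmoothing penalty, derivative approximation, local minimizers.

**AMS Subject Classifications:** 65J20, 68T07, 41A30, 46E35.

## 1. Introduction

We consider the recovery of a function $f$ and its derivatives from data $f^\delta$ with

$$\|f-f^\delta\|\le\delta, \tag{1.1}$$

where $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to a space $L^2=L^2(\Omega,\mu)$. The approximations are networks with $n$ units,

$$g=\sum_{i=1}^n g_i,\qquad g_i=c_i\phi_{t_i},\qquad c_i\in\mathbb R,\ t_i\in P. \tag{1.2}$$

The main example is the perceptron, $\phi_{(a,b)}(x)=\sigma(a\cdot x+b)$. In *regularization by weight decay* the parameters minimize

$$J=\|g-f^\delta\|^2+\beta n|c|_2^2, \tag{1.3}$$

where $|c|_p$ is the $\ell^p$-norm of $(c_1,\dots,c_n)$.

Burger and Neubauer [3, Theorem 3.1] analyzed this method for compact $P$ and $\phi\in C(P;H^m(\Omega))$. They proved weak convergence in $H^m(\Omega)$ for the parameter choice

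$$\beta\to0,\qquad \delta^2\le\gamma_1\beta,\qquad n\beta\ge\gamma_2, \tag{1.4}$$

with constants $\gamma_1,\gamma_2>0$, provided that $f$ satisfies the *representation condition*

$$f=\int_P h(t)\phi_t\,dt,\qquad h\in L^1(P). \tag{1.5}$$

This condition keeps $|c|_1$ bounded, and with it the derivatives of $g$. It is restrictive: for the logistic perceptron with bounded inner weights it forces $f$ to be analytic.

The later bounds for derivatives under penalties of Barron type [9, 10, 11] also concern targets of finite Barron-type norm, as do the convergence results for expanding networks in [17]. Gallant and White [6] obtain convergence of derivatives from an a priori bound in a stronger Sobolev norm. Solutions with infinite penalty are the subject of oversmoothing regularization (cf. [8, 13, 14]). That theory rests on interpolation between the data norm and the penalty norm, and the penalty of a general network has no such relation to the Sobolev scale.

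We therefore ask: *for which $s$ does weight decay converge in $H^s$ for every $f\in H^s$?* The answer depends on the boundary.

Section 2 shows that one full derivative is recovered if there is no boundary. For Gaussian inputs, exact data and $M$-Lipschitz units, the reason is that every local minimizer satisfies

$$\|\nabla g\|\le\|\nabla f\|+M|c|_2. \tag{1.6}$$

Compare this with the trivial bound $\|\nabla g\|\le M|c|_1$. For minimizers with parameters as in (1.4), $|c|_2$ tends to zero even when $|c|_1$ tends to infinity. Section 3 shows that every order $s<\frac12$ is recovered on bounded convex domains. Section 4 proves that both thresholds are sharp, and Section 5 verifies the assumptions for common networks.

For convex problems it is a classical principle that invariance of a penalty transfers regularity from the data to the minimizer (cf. Brezis [2]). Problem (1.3) is not convex. We replace convexity by variations of one unit at a time. Second variations of single units also appear in the work of Fukumizu and Amari [5] on local minima. The divergence at a boundary is modelled on the instability of Legendre projections in Sobolev norms, known from Canuto and Quarteroni [4].

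We work in one of two settings.

**(D1)** $\Omega$ is $\mathbb R^d$ or the torus $\mathbb T^d$, and $d\mu=e^{-V}dx$ is a probability measure. Here $V\in C^1$ and $\nabla V(x)=\kappa x+\zeta(x)$ with $\kappa\ge0$ and $|\zeta|\le K$. On the torus, $\kappa=0$. The space $H^1$ consists of all $v\in H^1_{\rm loc}$ with $v,|\nabla v|\in L^2$.

**(D2)** $\Omega\subset\mathbb R^d$ is a bounded convex domain, and $\mu$ is Lebesgue measure.

A substitution $Tv(x)=v(\theta x+y)$ with $0<\theta\le1$ is called *admissible* if $x\mapsto\theta x+y$ maps $\Omega$ into itself. In (D1) with $\kappa=0$ we admit only $\theta=1$. The parameter set $P$ is a metric space, and the following is assumed throughout.

**(H1)** The units $\phi_t$ are $M$-Lipschitz and belong to $L^2$, and their span is dense in $L^2$.

**(H2)** For every $t\in P$ and every admissible $T$ we have $T\phi_t=\phi_{t'}$ with some $t'\in P$, and $t'\to t$ as $(\theta,y)\to(1,0)$.

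For a perceptron, (H2) says that the bias is free and that the inner weights may be shrunk. For noisy data in the setting (D1) we also need a Hölder condition analogous to (A2') in [3].

**(H3)** There are $\rho\in(0,1]$ and $M_1>0$ such that $\|\nabla\phi_t(\cdot+y)-\nabla\phi_t\|\le M_1|y|^\rho$ for all $t\in P$ and $|y|\le1$.

Minimizers are global unless they are called local. They exist if $\beta>0$, $P$ is compact and $\phi\in C(P;L^2)$. Otherwise our results apply to whatever minimizers exist. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

Three lemmas are common to both settings.

**Lemma 1.1.** *Every minimizer of* (1.3) *satisfies, for all admissible $T$,*

$$2\langle f^\delta-g,Tg-g\rangle\le\sum_{i=1}^n\|Tg_i-g_i\|^2. \tag{1.7}$$

*A local minimizer satisfies* (1.7) *if $(\theta,y)$ is sufficiently close to $(1,0)$.*

**Proof.** Replacing a single $t_i$ by $t_i'$ leaves the penalty unchanged. Hence $\|f^\delta-g\|^2\le\|f^\delta-g-(Tg_i-g_i)\|^2$. Expand the square and sum over $i$. ∎

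For a local minimizer with value $J$ we put $\varepsilon:=J^{1/2}+\delta$. Then

$$\|g-f\|\le\varepsilon,\qquad |c|_2^2\le\frac{\varepsilon^2}{n\beta},\qquad |c|_1^2\le\frac{\varepsilon^2}{\beta}. \tag{1.8}$$

**Lemma 1.2.** *Let $f\in L^2$, $n\to\infty$ and $\beta,\delta\to0$. Then $\varepsilon\to0$ for minimizers, and also for local minimizers with $\|g-f^\delta\|\to0$.*

**Proof.** Consider a network with $N<n$ units and nonzero outer weights $d_1,\dots,d_N$. Split its $j$-th unit into $\lceil(n-N)|d_j|/|d|_1\rceil$ equal copies, and fill up with zero weights. This represents the same function with $n$ units and

$$n|c|_2^2\le\frac{n}{n-N}|d|_1^2. \tag{1.9}$$

The penalty of any fixed network can thus be made to tend to zero, and the first assertion follows from density.

At a local minimizer, scaling of $c$ gives $\beta n|c|_2^2=\langle f^\delta-g,g\rangle$. Hence $J=\langle f^\delta-g,f^\delta\rangle$, which proves the second assertion. ∎

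**Lemma 1.3.** *Let $H$ be a Hilbert space continuously embedded in $L^2$, and let $B$ be a bounded bilinear form on $H$ with $\|v\|_H^2\le C(B(v,v)+\|v\|^2)$. Suppose that $f,v_k\in H$, that $v_k\to f$ in $L^2$, and that*

$$B(v_k-f,v_k)\le\varepsilon_k(1+\|v_k\|_H),\qquad\varepsilon_k\to0.$$

*Then $v_k\to f$ in $H$.*

**Proof.** The errors $w_k=v_k-f$ satisfy

$$\|w_k\|_H^2\le C\big(\varepsilon_k(1+\|v_k\|_H)-B(w_k,f)+\|w_k\|^2\big).$$

They are therefore bounded in $H$, and so converge weakly to zero. Then $B(w_k,f)\to0$, and the right-hand side tends to zero. ∎

## 2. Weight decay on domains without boundary

This section treats the setting (D1). We begin with an estimate that is valid for every width and every regularization parameter.

**Proposition 2.1.** *Let $f\in H^1$, $n\ge1$ and $\beta\ge0$. If $\delta=0$, then every local minimizer satisfies*

$$\langle\nabla(g-f),\nabla g\rangle\le\sum_{i=1}^n\|\nabla g_i\|^2+K\|g-f\|\,\|\nabla g\|. \tag{2.1}$$

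*If* (H3) *holds and $0<\delta\le1$, then every minimizer satisfies*

$$\langle\nabla(g-f),\nabla g\rangle\le dM^2|c|_2^2+K\|g-f\|\,\|\nabla g\|+C\delta^\rho|c|_1\big(1+\|g-f\|_{H^1}\big), \tag{2.2}$$

*where $C$ depends only on the data in* (D1), (H1) *and* (H3)*. For $\rho=1$, estimate* (2.2) *also holds for local minimizers.*

**Proof.** We first record two facts about the weighted space. If $\kappa>0$ and $w\in C_c^\infty$, the identity $\int w^2\,x\cdot\nabla V\,d\mu=\int(d\,w^2+2w\,x\cdot\nabla w)\,d\mu$ gives

$$\kappa\|xw\|^2\le d\|w\|^2+(2\|\nabla w\|+K\|w\|)\,\|xw\|.$$

Hence $\|w\nabla V\|\le C\|w\|_{H^1}$, which is trivial for $\kappa=0$. Since $C_c^\infty$ is dense in $H^1$, this bound extends to all $w\in H^1$. So does the formula

$$\langle w,\operatorname{div}F\rangle=\langle w\nabla V-\nabla w,F\rangle \tag{2.3}$$

for bounded vector fields $F$ with bounded divergence.

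For $0<h\le1$ and the coordinate vectors $e_j$, define

$$\Delta_hg=\sum_{j=1}^d\frac{g(\cdot+he_j)-2g+g(\cdot-he_j)}{h^2},\qquad (F_h)_j=\int_{-1}^1(1-|\tau|)\,\partial_jg(\cdot+\tau he_j)\,d\tau.$$

Both are bounded, and $\operatorname{div}F_h=\Delta_hg$. Adding (1.7) for the $2d$ translations by $\pm he_j$ yields

$$\langle f^\delta-g,\Delta_hg\rangle\le S_h:=\frac1{2h^2}\sum_{i,j,\pm}\|g_i(\cdot\pm he_j)-g_i\|^2\le dM^2|c|_2^2.$$

For a local minimizer this holds for all sufficiently small $h$.

If $\kappa>0$, we also apply (1.7) with $y=0$, divide by $1-\theta$ and let $\theta\to1$. Since $|x|\in L^2$, dominated convergence gives $\langle f^\delta-g,x\cdot\nabla g\rangle\ge0$. In all cases, therefore,

$$\langle f^\delta-g,\Delta_hg-\kappa x\cdot\nabla g\rangle\le S_h.$$

With $w=f-g$, formula (2.3) shows that

$$\langle w,\Delta_hg-\kappa x\cdot\nabla g\rangle=-\langle\nabla w,\nabla g\rangle+\langle w\zeta,\nabla g\rangle+\langle w\nabla V-\nabla w,F_h-\nabla g\rangle.$$

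Together with (1.1) this gives

$$\begin{aligned}\langle\nabla(g-f),\nabla g\rangle\le{}& S_h+K\|w\|\,\|\nabla g\|+C\|w\|_{H^1}\|F_h-\nabla g\|\\&+\delta\,\|\Delta_hg-\kappa x\cdot\nabla g\|.\end{aligned} \tag{2.4}$$

As $h\to0$, we have $S_h\to\sum_i\|\nabla g_i\|^2$ by dominated convergence. Moreover, $F_h\to\nabla g$ in $L^2$, because the fields are uniformly bounded and converge in $L^2_{\rm loc}$. This proves (2.1).

Now assume (H3). We have

$$\Delta_hg=\frac1h\sum_j\int_0^1\big(\partial_jg(\cdot+\tau he_j)-\partial_jg(\cdot-\tau he_j)\big)\,d\tau.$$

Consequently,

$$\|F_h-\nabla g\|\le Ch^\rho|c|_1,\qquad\|\Delta_hg-\kappa x\cdot\nabla g\|\le Ch^{\rho-1}|c|_1.$$

For a minimizer, take $h=\delta$ in (2.4). For a local minimizer and $\rho=1$, take a sufficiently small $h\le\delta$. In both cases we obtain (2.2). ∎

For $K=0$, estimate (2.1) gives $\|\nabla g\|^2\le\|\nabla f\|\,\|\nabla g\|+M^2|c|_2^2$. This proves (1.6), with no dependence on the dimension.

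**Theorem 2.2.** *Assume* (D1) *and* (H3)*, let $f\in H^1$ be arbitrary, and let*

$$\beta\to0,\qquad\delta^{2\rho}\le\gamma_1\beta,\qquad n\beta\ge\gamma_2. \tag{2.5}$$

*Then the minimizers of* (1.3) *converge to $f$ strongly in $H^1$. If $\rho=1$ or $\delta=0$, the same is true of all local minimizers with $\|g-f^\delta\|\to0$. For $\delta=0$, assumption* (H3) *is not needed.*

*If in addition there is $z\in L^2$ with $\langle\nabla f,\nabla v\rangle=\langle z,v\rangle$ for all $v\in H^1$, then in all these cases*

$$\|g-f\|_{H^1}=\mathcal O\big((J^{1/2}+\delta)^{1/2}\big).$$

**Proof.** By Lemma 1.2, $\varepsilon\to0$. From (1.8) and (2.5) we get $|c|_2^2\le\varepsilon^2/\gamma_2$ and $\delta^\rho|c|_1\le\gamma_1^{1/2}\varepsilon$. Proposition 2.1 therefore yields

$$\langle\nabla(g-f),\nabla g\rangle\le C\varepsilon\,(1+\|g\|_{H^1}).$$

Convergence follows from Lemma 1.3 with $B(v,w)=\langle\nabla v,\nabla w\rangle$. Under the additional assumption,

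$$\|\nabla(g-f)\|^2=\langle\nabla(g-f),\nabla g\rangle-\langle z,g-f\rangle=\mathcal O(\varepsilon).\qquad∎$$

**Remark 2.3.** For $\rho=1$, the choice (2.5) is exactly (1.4). Under this choice, convergence of local minimizers in $L^2$ is equivalent to their convergence in $H^1$, although (1.3) contains no derivatives.

The sum in (2.1) cannot be omitted. On $\mathbb T=\mathbb R/2\pi\mathbb Z$, take $n=1$, $\beta=0$, $f=\cos x$, and the translates of $\psi=\cos x+\cos lx$ with large $l$. (Density of the span plays no role in Proposition 2.1.) Then $g=\psi/2$ is a minimizer, and $\|g'\|$ grows like $l$.

## 3. Weight decay on bounded convex domains

We turn to the setting (D2), where translations are no longer admissible. We use instead the contractions towards points $y\in\Omega$,

$$T_{\tau,y}v(x)=v\big(y+e^{-\tau}(x-y)\big),\qquad\tau>0.$$

They cannot be reversed, so (1.7) now controls first differences only. This halves the attainable order.

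Let $\mathcal K(\tau,v;Y)=\inf_{u\in Y}(\|v-u\|+\tau\|u\|_Y)$. On a bounded Lipschitz domain and for $0<s<\frac12$ it is known that

$$\|v\|_{H^s}^2\sim\int_0^\infty\mathcal K(\tau,v;Y)^2\,\frac{d\tau}{\tau^{1+2s}}\qquad\text{for both }Y=H^1(\Omega)\text{ and }Y=H^1_0(\Omega) \tag{3.1}$$

(cf. [12, Chapter 3 and Appendix B]).

**Lemma 3.1.** *For $0<s<\frac12$, the form*

$$B(v,w)=\int_\Omega\int_0^\infty\big\langle v,\,w-e^{-d\tau/2}T_{\tau,y}w\big\rangle\,\frac{d\tau}{\tau^{1+2s}}\,dy$$

*is bounded on $H^s(\Omega)$ and satisfies $\|v\|_{H^s}^2\le C(B(v,v)+\|v\|^2)$.*

**Proof.** Extend all functions by zero and fix $y\in\Omega$. The operators

$$U_\tau v(x)=e^{-d\tau/2}v\big(y+e^{-\tau}(x-y)\big)$$

form a unitary group on $L^2(\mathbb R^d)$, and the inner product in the definition of $B$ equals $\langle v,w-U_\tau w\rangle_{L^2(\mathbb R^d)}$. By Stone's theorem, $U_\tau=\int e^{i\tau\lambda}dE_\lambda$. Because $s<\frac12$,

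$$\int_0^\infty|1-e^{i\tau\lambda}|^k\,\frac{d\tau}{\tau^{1+2s}}=C_{k,s}|\lambda|^{2s},\qquad k=1,2,$$

with finite positive constants. The Cauchy–Schwarz inequality for spectral measures thus gives

$$\int_0^\infty|\langle v,w-U_\tau w\rangle|\,\frac{d\tau}{\tau^{1+2s}}\le C\,[v]_y[w]_y,\qquad [v]_y^2:=\int_0^\infty\|v-U_\tau v\|^2_{L^2(\mathbb R^d)}\frac{d\tau}{\tau^{1+2s}}.$$

For $u\in H_0^1(\Omega)$ we have

$$\|u-U_\tau u\|_{L^2(\mathbb R^d)}\le\tau\big\|\tfrac d2u+(x-y)\cdot\nabla u\big\|\le C\tau\|u\|_{H^1}.$$

Hence $\|v-U_\tau v\|_{L^2(\mathbb R^d)}\le C\mathcal K(\tau,v;H^1_0)$. By (3.1), $[v]_y\le C\|v\|_{H^s}$ uniformly in $y$, and so $B$ is bounded.

For the lower bound, note that $B(v,v)=\frac12\int_\Omega[v]_y^2\,dy$ by unitarity. Put $\omega(\tau)^2=\int_\Omega\|v-T_{\tau,y}v\|^2dy$. For $\tau\le1$ we have $\|v-T_{\tau,y}v\|\le\|v-U_\tau v\|_{L^2(\mathbb R^d)}+C\tau\|v\|$, so that

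$$\int_0^1\omega(\tau)^2\frac{d\tau}{\tau^{1+2s}}\le C\big(B(v,v)+\|v\|^2\big). \tag{3.2}$$

Choose $\eta\in C_c^\infty(\Omega)$ with integral one, and let $v_\tau=\int\eta(y)T_{\tau,y}v\,dy$. Then $\|v-v_\tau\|\le C\omega(\tau)$. Integration by parts in $y$, first for smooth $v$ and then by density, gives

$$\nabla v_\tau=-\frac1{e^\tau-1}\int_\Omega\nabla\eta(y)\,(T_{\tau,y}v-v)\,dy.$$

Therefore $\mathcal K(\tau,v;H^1)\le C(\omega(\tau)+\tau\|v\|)$ for $\tau\le1$. Since always $\mathcal K(\tau,v;H^1)\le\|v\|$, the assertion follows from (3.1) and (3.2). ∎

**Theorem 3.2.** *Assume* (D2) *and* (1.4)*, and let $0<s<\frac12$. For every $f\in H^s(\Omega)$, the minimizers of* (1.3) *converge to $f$ strongly in $H^s(\Omega)$.*

**Proof.** Write $T=T_{\tau,y}$. By (H1), $\|Tg_i-g_i\|\le C\tau|c_i|$. For $\tau\le1$, Lemma 1.1 together with (1.4) and (1.8) gives

$$\langle f-g,Tg-g\rangle\le C\big(\tau^2|c|_2^2+\tau\delta|c|_1\big)\le C\tau\varepsilon,$$

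where $\varepsilon\to0$ by Lemma 1.2. Hence

$$\langle g-f,g-e^{-d\tau/2}Tg\rangle=e^{-d\tau/2}\langle f-g,Tg-g\rangle+(1-e^{-d\tau/2})\langle g-f,g\rangle\le C\tau\varepsilon.$$

For $\tau\ge1$ the left-hand side is at most $2\|g-f\|\,\|g\|\le C\varepsilon$. Since $s<\frac12$, integration yields $B(g-f,g)\le C\varepsilon$. Now apply Lemmas 3.1 and 1.3. ∎

## 4. Divergence beyond the thresholds

The two counterexamples of this section use exact data and global minimizers, and they allow arbitrarily wide networks. The first one shows that no smoothness assumption on the units and the target can raise the order in Theorem 2.2.

**Theorem 4.1.** *There are entire $2\pi$-periodic functions $\psi$ and $f$, with all Fourier coefficients of $\psi$ positive, and a sequence $\beta_j\to0$ with the following property. Let $\mu$ be uniform on $\mathbb T$, let $\phi_t=\psi(\cdot-t)$ for $t\in\mathbb T$, and let $\delta=0$. If $n_j\beta_j\ge\gamma_2>0$, then any corresponding minimizers $g^{(j)}$ satisfy*

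$$\|g^{(j)}\|_{H^s}\to\infty\qquad\text{for every }s>1.$$

**Proof.** We normalize the norm so that $\|\cos kx\|=1$ for $k\ge1$, which only rescales $\beta$. We construct

$$\psi=\sum_{\nu\ge0}\psi_\nu\cos\nu x,\qquad f=\sum_{j\ge1}\alpha_j\cos k_jx$$

in stages, starting from $\psi_0=p_0=k_1=1$. At stage $j$ write $k=k_j$, and put $\alpha=\alpha_j=\min\{e^{-k^2},p_{j-1}/2\}$. Choose an odd integer $q\ge\max\{3,e^{1/\alpha}\}$, and let $l=qk$. With a number

$$0<p=p_j\le\min\{e^{-l^2},\,p_{j-1}^2/(2l)\}$$

to be fixed below, set

$$\psi_k=p,\qquad\psi_\nu=p^2\ \ (k<\nu<l),\qquad\psi_l=p/q,\qquad\beta_j=p^2,\qquad k_{j+1}=l+1.$$

Then $\psi$ and $f$ are entire. Whatever the later choices are, $\sum_{\nu>l}\psi_\nu\le p^2$ and $\sum_{i>j}\alpha_i\le p$. In what follows $n\ge1/p$, which holds for $n=n_j$ and large $j$. The $\mathcal O$-constants do not depend on $p$, on $n$, or on the later choices.

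*An upper bound for the minimum.* Take the $2k$ centres $t_i=\pi i/k$. By the discrete Fourier transform there are weights $d_i^0$, independent of $p$, such that $\sum d_i^0\phi_{t_i}$ and $f$ agree in all frequencies below $k$. The remaining frequencies of this network contribute $\mathcal O(p)$.

Put $d_i=d_i^0+(-1)^i\alpha/(4kp)$. The sum $\sum_i(-1)^i\cos\nu(x-t_i)$ equals $2k\cos\nu x$ if $\nu$ is an odd multiple of $k$, and vanishes otherwise. Therefore

$$\sum_id_i\phi_{t_i}-f=-\frac\alpha2\cos kx+\frac\alpha{2q}\cos lx+\mathcal O(p),\qquad p|d|_1=\frac\alpha2+\mathcal O(p).$$

By (1.9), $\min J\le\alpha^2/2+\alpha^2/(4q^2)+\mathcal O(p)$. We fix $p$ so small that

$$\min J\le\frac{\alpha^2}2+\frac{\alpha^2}{4q^2}+\frac{\alpha^2}{32q^2}. \tag{4.1}$$

*A lower bound.* For a minimizer with parameters $(c_i,t_i)$, put

$$X=p\sum_ic_i\cos kt_i,\qquad Y=p\sum_ic_i\cos lt_i,\qquad Z=p|c|_1.$$

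Its coefficients of $\cos kx$ and $\cos lx$ are $X$ and $Y/q$. Hence

$$J\ge(\alpha-X)^2+Z^2+\frac{Y^2}{q^2}\ge\frac{\alpha^2}2+\alpha(Z-X)+\Big(Z-\frac\alpha2\Big)^2+\frac{Y^2}{q^2}.$$

We apply the inequality $1-\cos q\vartheta\le q^2(1-\cos\vartheta)$ with $\vartheta=kt_i$ if $c_i\ge0$, and with $\vartheta=kt_i+\pi$ otherwise. Since $q$ is odd, summation with weights $p|c_i|$ gives $Z-Y\le q^2(Z-X)$. Inserting this and completing squares, we obtain

$$J\ge\frac{\alpha^2}2+\frac{\alpha^2}{4q^2}+\frac{(Y-\alpha/2)^2}{q^2}-\frac{\alpha^2}{4q^4}.$$

By (4.1), $(Y-\alpha/2)^2\le\alpha^2(\frac1{36}+\frac1{32})<\alpha^2/16$, so that $Y\ge\alpha/4$. Thus

$$\|g^{(j)}\|_{H^s}\ge l^s\,\frac Yq\ge\frac{\alpha_j}4\,e^{(s-1)/\alpha_j}\to\infty.\qquad∎$$

The second counterexample concerns a standard network. For the rest of this section, fix $\bar a>0$ and let

$$\Omega=(-1,1),\qquad\phi_{(a,b)}(x)=\frac1{1+e^{-(ax+b)}},\qquad P=[-\bar a,\bar a]\times[-\infty,\infty]. \tag{4.2}$$

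The values $b=\pm\infty$ give the constants $1$ and $0$. We shall show that, after a change of variables, weight decay acts like a Legendre projection on targets with suitable spectral gaps. The change of variables is the conformal map between a strip and an ellipse, which Hale and Trefethen [7] used for quadrature.

Let $\Pi_N$ be the space of polynomials of degree at most $N$. Let $\mathcal E_R$ be the interior of the ellipse with foci $\pm1$ whose semi-axes have sum $R$.

**Lemma 4.2.** *There are $R>1$ and a unitary operator $Q$ on $L^2(-1,1)$, which is an isomorphism of every $H^s(-1,1)$ with $s\ge0$, such that the following holds for large $N$.*

(i) *For all $t\in P$, $\ \operatorname{dist}_{L^2}(Q^{-1}\phi_t,\Pi_N)\le CN^{3/2}R^{-N}$.*

(ii) *For every $v\in\Pi_N$ there is $\nu\in L^1(\mathbb R)$ with*

$$\|\nu\|_{L^1}\le CN^2R^N\|v\|,\qquad\Big\|Qv-\int_{\mathbb R}\phi_{(\bar a,-\bar at)}\,\nu(t)\,dt\Big\|\le Ce^{-N}\|v\|.$$

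**Proof.** Let $\tau=\pi/\bar a$ and $S=\{|\operatorname{Im}z|<\tau\}$. Let $\Phi_R:S\to\mathcal E_R$ be the conformal map with $\Phi_R(0)=0$ and $\Phi_R'(0)>0$. By symmetry it is odd, and it is real and increasing on $\mathbb R$.

By Carathéodory's kernel theorem, $\Phi_R(1)$ is continuous in $R$, and $\Phi_R(1)/R$ has a positive limit as $R\to\infty$. As $R\to1$, every limit of the bounded family $\Phi_R$ is real-valued and hence zero. We can therefore fix $R$ such that $\Phi=\Phi_R$ satisfies $\Phi(\pm1)=\pm1$. With $\Psi=\Phi^{-1}$, define

$$Qv=(v\circ\Phi)\sqrt{\Phi'},\qquad Q^{-1}w=(w\circ\Psi)\sqrt{\Psi'}.$$

The mapping properties hold because $\Phi$ is a smooth diffeomorphism of $[-1,1]$.

(i) In $S$ we have $|\phi_t(z)|\le C/(\tau-|\operatorname{Im}z|)$, uniformly in $t$. The functions $\tau\pm\operatorname{Im}\Psi$ are positive, bounded and harmonic in $\mathcal E_R$. If $r$ denotes the distance to $\partial\mathcal E_R$, Hopf's lemma and the gradient estimate for harmonic functions give $\tau-|\operatorname{Im}\Psi|\ge c_0r$ and $|\Psi'|\le C/r$. Thus $|Q^{-1}\phi_t|\le CN^{3/2}$ in $\mathcal E_{R-1/N}$.

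By Bernstein's theorem [16, Theorem 8.2], a function that is holomorphic and bounded by one in $\mathcal E_\varrho$ has uniform distance at most $2\varrho^{-N}/(\varrho-1)$ from $\Pi_N$ on $[-1,1]$. This proves (i).

(ii) Let $\|v\|=1$. The Nikolskii and Bernstein–Walsh inequalities give $|v|\le(N+1)R^N$ in $\mathcal E_R$.

We can write $\Phi(z)=\Theta(\tanh\frac{\pi z}{4\tau})$, where $\Theta$ maps the unit disc conformally onto $\mathcal E_R$. Since the ellipse is an analytic curve, $\Theta'$ is bounded. The inner map takes horizontal lines to circular arcs of length at most $\pi$. Hence $\int|\Phi'(x+iy)|\,dx\le C$ for $|y|<\tau$, and $F=(v\circ\Phi)\sqrt{\Phi'}$ has $L^2$-norm at most $CNR^N$ on every horizontal line in $S$. By the Paley–Wiener theorem,

$$\|e^{\tau|\xi|}\widehat F\|_{L^2(\mathbb R)}\le CNR^N.$$

Let $\sigma_*=\phi_{(\bar a,0)}$ and $\chi(x)=e^{-x}1_{\{x>0\}}$. The function $k=\sigma_*'*\chi=\sigma_*-\sigma_**\chi$ decays exponentially, and

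$$|\widehat k(\xi)|=\Big|\frac{\tau\xi}{(1+i\xi)\sinh\tau\xi}\Big|\ge c_0e^{-\tau|\xi|}.$$

So $F=k*z$ for a real function $z$ with $\|z\|_{L^2(\mathbb R)}\le CNR^N$. Let $z_N=z\,1_{[-N^2,N^2]}$. Then $\|z_N\|_{L^1}\le CN^2R^N$, and on $[-1,1]$ we have

$$|F-k*z_N|\le Ce^{-c_0N^2}NR^N\le Ce^{-N}.$$

Take $\nu=z_N-\chi*z_N$. ∎

Let $L_N$ be the Legendre polynomial with $L_N(1)=1$, so that $\|L_N\|^2=2/(2N+1)$. The classical properties used below can be found in [15].

**Lemma 4.3.** *Let $s\ge\frac12$ and $m=\lceil s\rceil$, and let $\ell=\ell(N)$ be positive integers with $\ell=\mathcal O(\log N)$. There are polynomials*

$$u_N=L_N+\sum_{i=1}^mw_{i,N}L_{N+2i\ell}\qquad\text{with}\qquad\frac{\|L_N\|_{H^s}}{\|u_N\|_{H^s}}\to\infty.$$

**Proof.** The value $L_j^{(k)}(1)$ is a polynomial of degree $k$ in $\lambda_j=j(j+1)$. Choose $1,w_{1,N},\dots,w_{m,N}$ proportional to the weights of the divided difference at the nodes $\lambda_{N+2i\ell}$, $0\le i\le m$. All distances between these nodes are of order $N\ell$, so the $w_{i,N}$ are bounded. By construction and parity, $u_N^{(k)}(\pm1)=0$ for $k<m$.

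Integration by parts shows that $u_N^{(k)}\perp\Pi_{N-1}$ for $k\le m$. The Legendre expansion of $u_N^{(k)}$ therefore contains only degrees between $N$ and $N+2m\ell$. Recall that $L_j'=\sum(2i+1)L_i$, summed over $i<j$ with $j-i$ odd. By induction, the coefficients of $u_N^{(k)}$ are $\mathcal O(N^k\ell^{k-1})$ for $1\le k\le m$. Thus $\|u_N\|\le CN^{-1/2}$ and $\|u_N\|_{H^m}\le C(N\ell)^{m-1/2}$, and interpolation gives

$$\|u_N\|_{H^s}\le CN^{s-1/2}(\log N)^{s-s/(2m)}. \tag{4.3}$$

It remains to bound $\|L_N\|_{H^s}$ from below. The polynomial $L_N$ has a zero within $CN^{-2}$ of $1$. For $\frac12<s\le1$, the embedding $H^s\subset C^{0,s-1/2}$ therefore gives $\|L_N\|_{H^s}\ge c_0N^{2s-1}$. For $s>1$, interpolating $H^1$ between $L^2$ and $H^s$ then gives $\|L_N\|_{H^s}\ge c_0N^{(3s-1)/2}$. Both bounds exceed (4.3) by a power of $N$.

For $s=\frac12$, write

$$D(x,y)=\frac{L_N(x)-L_N(y)}{x-y}=L_N'(y)+(x-y)D_1(x,y),$$

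where $D_1$ has degree $N-2$. Then $D^2=L_N'(y)D+(L_N(x)-L_N(y))D_1$, and the last term has integral zero over $(-1,1)^2$. Integration by parts in $y$, orthogonality and parity give

$$\iint D^2\,dx\,dy=2\int_{-1}^1\frac{1-L_N(x)}{1-x}\,dx=4\sum_{k=1}^N\frac1k.$$

The last step uses the identity $(L_{k-1}-L_k)/(1-x)=k^{-1}\sum_{i<k}(2i+1)L_i$. The double integral is the squared $H^{1/2}$-seminorm, so $\|L_N\|_{H^{1/2}}\ge c_0(\log N)^{1/2}$. In this case (4.3) is only of order $(\log N)^{1/4}$. ∎

**Theorem 4.4.** *Consider the logistic perceptron* (4.2) *with $\delta=0$. For every $s\ge\frac12$ there are $f\in H^s(-1,1)$ and a sequence $\beta_j\to0$ such that, whenever $n_j\beta_j\ge\gamma_2>0$, any corresponding minimizers satisfy $\|g^{(j)}\|_{H^s}\to\infty$.*

**Proof.** Let $m=\lceil s\rceil$ and $\ell(N)=\lceil(4m+2)\log N/\log R\rceil$. By Lemma 4.3 we can choose $N_j$ with

$$N_{j+1}>N_j+2m\ell(N_j),\qquad\|L_{N_j}\|_{H^s}\ge4^j\|u_{N_j}\|_{H^s}.$$

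Define

$$u=\sum_{j\ge1}2^{-j}\frac{u_{N_j}}{\|u_{N_j}\|_{H^s}},\qquad f=Qu\in H^s,\qquad\beta_j=N_j^{-8m-4}R^{-2N_j}.$$

Fix a large $j$, and write $N=N_j$ and $N'=N+2\ell(N)$. By construction,

$$u=v+w,\qquad v\in\Pi_N,\qquad w\perp\Pi_{N'-1},\qquad\|v\|_{H^s}\ge2^j-1.$$

It suffices to show that $G=Q^{-1}g^{(j)}$ satisfies $\|G-v\|_{H^m}\le C$, with $C$ independent of $j$.

Let $\nu$ correspond to $v$ as in Lemma 4.2 (ii). Maurey's sampling argument [1, Lemma 1] approximates the integral in that lemma, with error at most $C\|\nu\|_{L^1}n^{-1/2}$, by a network with $|c_i|=\|\nu\|_{L^1}/n$. Since $n_j\beta_j\ge\gamma_2$ and $\beta_j^{1/2}\|\nu\|_{L^1}\le CN^{-4m}$, this network is within $CN^{-4m}$ of $Qv$, and its penalty is at most $CN^{-8m}$. Comparing the minimizer with it, we find

$$\|G-v\|^2-2\langle G,w\rangle+\|w\|^2\le J\le\|w\|^2+CN^{-4m}. \tag{4.4}$$

Comparison with the zero network shows that the minimizer satisfies $|c|_1\le\|f\|N^{4m+2}R^N$. Since $R^{N'-N}\ge N^{8m+4}$, Lemma 4.2 (i) yields

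$$\operatorname{dist}_{L^2}(G,\Pi_{k-1})\le CN^{-4m-2}k^{3/2}R^{N'-k},\qquad k\ge N'. \tag{4.5}$$

In particular $|\langle G,w\rangle|\le CN^{-4m}$, and (4.4) gives $\|G-v\|\le CN^{-2m}$.

Finally, expand $G-v$ in Legendre polynomials and use Markov's inequality $\|p\|_{H^m}\le Ck^{2m}\|p\|$ for $p\in\Pi_k$. The part of degree less than $N'$ has bounded $H^m$-norm. By (4.5), the remaining terms contribute at most

$$CN^{-4m-2}\sum_{k\ge N'}k^{2m+3/2}R^{N'-k}\le C.\qquad∎$$

**Remark 4.5.** After the substitution $b=\tan\vartheta$, the network (4.2) satisfies assumptions (A1) and (A2) of [3] for every $m$. Theorem 4.4 thus shows that (1.5) cannot be replaced by $f\in H^m(\Omega)$ in [3, Theorem 3.1], for any $m\ge1$.

## 5. Applications

We finally check the assumptions in concrete cases. The setting (D1) contains the following input distributions:

- the standard Gaussian measure, with $\kappa=1$ and $K=0$;
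- the law of $X+Z$, where $X$ is any bounded random vector and $Z$ is an independent standard Gaussian, since then $\nabla V(x)=x-\mathbb E[X\mid X+Z=x]$;
- the Student distributions and all positive $C^1$-densities on the torus, with $\kappa=0$.

*Perceptrons.* Let $\phi_{(a,b)}=\sigma(a\cdot x+b)$ with a free bias $b$, and with $a$ in a closed ball or cube centred at the origin. Then (H2) holds with $(a,b)'=(\theta a,b+a\cdot y)$.

Suppose that $\sigma$ is Lipschitz and not constant, and that $\sigma'$ decays exponentially. This covers the logistic function, $\tanh$, and the piecewise polynomial sigmoids of [3, (5.2)]. Minimizers exist once the values $b=\pm\infty$ are included.

To verify density, let $r\in L^2$ be orthogonal to all units. Differentiation and Fourier transformation in $b$ give

$$\widehat{\sigma'}(\lambda)\int r(x)e^{i\lambda a\cdot x}d\mu=0$$

for all $\lambda\in\mathbb R$ and all admitted $a$. The real zeros of $\widehat{\sigma'}$ are isolated, so $r=0$. Hence (H1) holds. It also holds for the ReLU if $\mu$ has second moments, since a difference of two ReLU units is a ramp.

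Assumption (H3) holds with $\rho=1$ if $\sigma'$ is Lipschitz. It holds with $\rho=\frac12$ if $\sigma'$ has bounded variation and the one-dimensional marginals of $\mu$ have uniformly bounded densities, because then $\int|\sigma'(t+h)-\sigma'(t)|^2dt\le C|h|$. This includes the ramp and the ReLU with Gaussian inputs.

For the logistic function, Theorems 2.2, 3.2 and 4.4 combine as follows.

**Corollary 5.1.** *Consider weight decay for the logistic perceptron with bounded inner weights and free biases.*

(i) *For Gaussian inputs in any dimension, the minimizers converge in $H^1$ for every $f\in H^1$ and every parameter choice* (1.4).

(ii) *On the interval $(-1,1)$ and for $s>0$, they converge in $H^s$ for every $f\in H^s$ and every parameter choice* (1.4) *if and only if $s<\frac12$.*

*Translation networks.* Let $\phi_t=\psi(\cdot-t)$ with $P=\Omega=\mathbb T^d$. Assumptions (H1) and (H2) hold if $\psi$ is Lipschitz and none of its Fourier coefficients vanishes. Assumption (H3) holds if $\psi\in H^{1+\rho}(\mathbb T^d)$. Theorem 2.2 then gives convergence in $H^1$ for all $f\in H^1$, however quickly or irregularly the coefficients of $\psi$ decay. By Theorem 4.1, the order one is optimal for this class.

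The thresholds are sharp for the classes of networks considered here, but a particular activation function may do better. We have not decided whether the ramp or the ReLU gives convergence in $H^1(\Omega)$ for all $f\in H^1(\Omega)$ on a bounded domain.
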